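# Hereditary Forecasts in the Risk-Reward Analysis of Bidirectional Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who converts back and forth between two currencies, at rates in a known range $[m,M]$, must accept a competitive ratio that is exponential in the number $k$ of monotone runs of the rate. Al-Binali asked which forecasts make this problem meaningful in the risk-reward framework. We answer the question for *hereditary* forecasts, those that stay true when trading periods are deleted. We assume no commission, no short sales, and a fixed risk tolerance $t>1$.

Up to constants that depend only on $M/m$ and $t$, the logarithm of the optimal restricted ratio equals the worst-case cost of splitting a sequence of the forecast into two subsequences of small total variation. One strategy attains this bound without being told the forecast. If a hereditary forecast depends only on the relative order of the rates, then its ratio is bounded, $e^{\Theta(\sqrt k)}$ or $e^{\Theta(k)}$, and two explicit families of patterns decide which. For the forecast of a moving support level we find the exact coefficient of $\sqrt k$.

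**Keywords:** Bidirectional trading, Competitive analysis, Forecast, Pattern avoidance, Reward, Risk, Server problems.

# Chapter 1. Introduction

Competitive analysis has little to say to an investor who may both buy and sell. Even when the exchange rate stays between known bounds, every online algorithm falls behind the offline optimum by a factor that is exponential in the number of turns of the rate [7]. If the number of turns is not limited, all algorithms have an infinite competitive ratio.

In the risk-reward framework of al-Binali [1], the investor supplies a forecast, which is a set of inputs, and a risk tolerance $t$. The aim is to minimize the ratio on the forecast while staying within a factor $t$ of the optimal competitive ratio on all inputs. Section 6.2.4 of [1] asks for a characterization of the forecasts under which bidirectional algorithms can be told apart. We read this as the question of which forecasts make the ratio finite, and of how fast it grows for the others.

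We study forecasts whose truth survives the deletion of trading periods. Such a forecast remains correct for an investor who watches the market less often. Bounds on the rate, bounds on the number of turns, support levels and forbidden chart patterns all have this property. For frictionless trading without short sales, and any fixed $t>1$, we prove the following.

- **A characterization.** The logarithm of the optimal restricted ratio of a hereditary forecast is, up to constants, its *split variation* (Theorem 3.3). The upper bound comes from a strategy that ignores the forecast. Its ratio is at most a fixed power of the ratio of any informed algorithm, times a constant. No such strategy can achieve a power below 2 (Theorem A.1).

- **Three growth rates.** For hereditary forecasts that depend only on the order of the rates, the ratio with $k$ runs is bounded, $e^{\Theta(\sqrt k)}$ or $e^{\Theta(k)}$ (Theorem 4.4). In particular, a polynomial ratio is always a bounded one.

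- **A sharp example.** If every rate that has been exceeded becomes a support level, the logarithm of the optimal restricted ratio is $\sqrt{2\Psi k}+O(k^{1/4})$, where $\Psi$ is an explicit function of $M/m$ (Theorem 5.3).

Chapter 2 gives the model and reviews earlier work. Chapters 3, 4 and 5 prove the three results in turn, and Chapter 6 lists what remains open. Appendix A bounds the cost of not knowing the forecast. Appendix B extends the forecast-independent strategy to any number of currencies.

# Chapter 2. Bidirectional Trading and Forecasts

## 2.1 Definitions and Concepts

The exchange rates $e_1,\dots,e_n$, in yen per dollar, lie in $[m,M]$, where $0<m<M$. We work with logarithms. Put $L=\ln(M/m)$ and $x_i=\ln(e_i/m)\in[0,L]$, and call $x_i$ the *rate* in period $i$. The differences $x_{i+1}-x_i$ are the *moves* of $\mathbf X=\langle x_1,\dots,x_n\rangle$. The number of periods is not announced.

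After seeing $x_i$, an online algorithm keeps a fraction $w_i\in[0,1]$ of its wealth in dollars and the rest in yen. Algorithms are deterministic, and trades are free. The optimal offline algorithm OPT holds dollars during every rise and yen during every fall. Let $r_A(\mathbf X)$ be the final wealth of OPT divided by that of $A$, when both start with the same wealth.

We call $\ln r_A(\mathbf X)$ the *loss* of $A$. It is a sum of nonnegative terms, one for each move. With
$$J(w,\delta)=-\ln\left(w+(1-w)e^{-\delta}\right),$$
a rise by $\delta$ contributes $J(w_i,\delta)$ and a fall by $\delta$ contributes $J(1-w_i,\delta)$. The function $J$ is nonincreasing in $w$. It is nondecreasing, concave and 1-Lipschitz in $\delta$, and
$$(1-w)(1-e^{-\delta})\le J(w,\delta)\le(1-w)\delta. \tag{2.1}$$
Put $\gamma=J(\frac12,L)/L$, so that $0<\gamma\le\frac12$. By concavity,
$$J(w,\delta)\ge\gamma\delta\qquad\text{for } w\le\tfrac12,\ 0\le\delta\le L. \tag{2.2}$$

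Let $\Sigma_k$ be the set of sequences whose nonzero moves change sign at most $k-1$ times. The moves of such a sequence can be cut into at most $k$ monotone *runs*. Deleting a period does not increase the number of sign changes. Our results also hold if $\Sigma_k$ is the set of sequences with at most $k$ moves, with the same proofs.

## 2.2 Risk, Reward and Forecasts

We follow [1]. A *forecast* $F$ is a nonempty set of rate sequences, and $F_k=F\cap\Sigma_k$. The *restricted ratio* of $A$ on $F$ is
$$\hat r_A(F)=\sup_{\mathbf X\in F}r_A(\mathbf X).$$
The optimal competitive ratio is $r_k^\star=\inf_A\hat r_A(\Sigma_k)$.

Fix a tolerance $t>1$. An algorithm is *risk-tolerant* if $\hat r_A(\Sigma_k)\le t\,r_k^\star$. The *optimal restricted ratio* $\hat r_k^\star(F)$ is the infimum of $\hat r_A(F_k)$ over risk-tolerant algorithms. The *optimal reward* is $r_k^\star/\hat r_k^\star(F)$, which lies in $[1,r_k^\star]$. Asymptotic notation refers to $k\to\infty$ with $m$, $M$, $t$ and $F$ fixed.

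The standard device of dividing capital among strategies, as in [5], makes the risk constraint inexpensive. Put $c_t=\ln\frac{2t}{t-1}$.

**Lemma 2.1** *For every $k$ and every online algorithm $A$, there is a risk-tolerant algorithm whose loss on each sequence exceeds that of $A$ by at most $c_t$.*

**Proof:** Choose $B$ with $\hat r_B(\Sigma_k)\le\frac{t+1}2r_k^\star$. Give $B$ the fraction $\frac{t+1}{2t}$ of the initial wealth, give $A$ the rest, and run the two accounts separately. The first account ensures a ratio of at most $tr_k^\star$ on $\Sigma_k$. The second ensures a ratio of at most $\frac{2t}{t-1}r_A(\mathbf X)$. ■

All our lower bounds hold for every online algorithm, risk-tolerant or not.

## 2.3 Previous Work

El-Yaniv *et al.* [7] place the bidirectional ratio between the $(k/2)$-th and the $k$-th power of the unidirectional one. Dannoura and Sakurai [6] improve these bounds, which remain exponential. Fung [8] finds the exact ratio, $(M/m)^{(2k+1)/3}$, in a model where both players are limited to $k$ all-or-nothing trades. Chou *et al.* [3] study a statistical adversary, which amounts to one particular forecast.

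For unidirectional trading, Iwama and Yonezawa [9] extend the forecasts of [1], and Sun *et al.* [11] find the optimal trade-off for a prediction of the maximum rate. We know of no earlier classification of forecasts for the bidirectional problem.

The closest work in technique concerns servers on a line. Trading Strategy 3 below is driven by the double coverage rule of Chrobak *et al.* [4], and Lemma 3.2 is a form of its 2-competitiveness for two servers. Berendsohn, Kozma and Opler [2] bound the server cost of pattern-avoiding request sequences, and observe that double coverage inherits their bounds. The square-root order of the two-server cost for 231-avoiding sequences is due to them. What we add is the equivalence between this cost and trading, a classification of all pattern classes for two servers, and the sharp trading constant for 231. The adversary of Lemma 3.1 is in the spirit of Littlestone's mistake trees [10]. Our proofs do not rely on any of these results.

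# Chapter 3. Hereditary Forecasts

## 3.1 Split Variation

A forecast is *hereditary* if it contains every nonempty subsequence of each of its members. Subsequences need not be contiguous. If $F$ is hereditary, so is $F_k$.

Let $\operatorname{var}(\mathbf X)=\sum_i|x_{i+1}-x_i|$. For a set $P$ of periods, let $\mathbf X_P$ be the corresponding subsequence. The *split variation* of $\mathbf X$ is
$$W(\mathbf X)=\min_{P,Q}\left[\operatorname{var}(\mathbf X_P)+\operatorname{var}(\mathbf X_Q)\right],$$
where $P,Q$ ranges over the partitions of the periods into two possibly empty parts. This is the offline cost of serving $\mathbf X$ with two servers whose starting points are free. Put $W_k(F)=\sup_{\mathbf X\in F_k}W(\mathbf X)$.

For example, a rate that bounces between a rising floor and a falling ceiling, touching one of them in each period, has $W\le2L$. Its total variation, and the return of OPT, can be arbitrarily large.

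## 3.2 A Lower Bound

Even an investor who knows $\mathbf X$ in advance must lose, provided that the adversary may skip periods.

**Lemma 3.1** *For every sequence $\mathbf X$ and every online algorithm $A$, some subsequence of $\mathbf X$ causes $A$ a loss of at least $\frac\gamma4\left(W(\mathbf X)-2L\right)$.*

**Proof:** Put $u_n=d_n=v_n=0$. For $i=n-1,\dots,1$ define
$$u_i=\max_{j>i}\left[(x_j-x_i)^++v_j\right],\qquad d_i=\max_{j>i}\left[(x_i-x_j)^++v_j\right],\qquad v_i=\min(u_i,d_i).$$
Then $v_1\ge v_2\ge\dots\ge v_n=0$.

The adversary first offers $x_1$. Suppose that it has just offered $x_i$, with $i<n$, and that $A$ chooses the fraction $w$. If $w\le\frac12$, the adversary next offers an $x_j$ that attains $u_i$. Otherwise it offers one that attains $d_i$. In both cases $A$ loses at least $\gamma(v_i-v_j)$, by (2.2). The total loss is therefore at least $\gamma v_1$.

Now let $P=\{i:u_i\le d_i\}$, and let $Q$ be its complement. For $i\in P$ and $j>i$ we have $(x_j-x_i)^+\le v_i-v_j$. So the rises of $\mathbf X_P$ total at most $v_1$. Likewise the falls of $\mathbf X_Q$ total at most $v_1$. In any sequence the total rise and the total fall differ by at most $L$. Hence $W(\mathbf X)\le4v_1+2L$. ■

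## 3.3 Trading Strategy 3

We number our strategies from 3, since TS1 and TS2 appear in [1].

**Trading Strategy 3**

Maintain a band $[a,b]$, initially $a=b=x_1$. Given a new rate $x$:

1. *Expand.* Replace $a$ by $\min(a,x)$ and $b$ by $\max(b,x)$.
2. *Contract.* Move both ends inwards by $s=\min(x-a,\,b-x)$, so that $x$ becomes an end of the band.
3. Hold only dollars if $x=a$. Otherwise hold only yen.

**Lemma 3.2** *On every sequence $\mathbf X$, TS3 loses at most $W(\mathbf X)+2L$.*

**Proof:** A move on which TS3 loses starts at an end of the band and leads outwards. The loss then equals the expansion. Let $S$ be the sum of the contractions $s$. The total expansion is $2S$ plus the final width, so the loss is at most $2S+L$.

Take an optimal partition of the periods. Give each part a marker that starts at its first rate and follows its subsequence. An empty part has a marker that never moves. Let $\alpha\le\beta$ be the sorted positions of the markers. Together $\alpha$ and $\beta$ travel at most $W(\mathbf X)$. Their inward travel exceeds their outward travel by at most $L$, and so is at most $(W(\mathbf X)+L)/2$.

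Consider $\Phi=\max(0,\ \alpha-a,\ b-\beta)$, which is initially 0. Each period has three steps.

- A marker moves to $x$. This raises $\Phi$ by at most the inward travel of $\alpha$ and $\beta$.
- The band expands. This does not raise $\Phi$, because $\alpha\le x\le\beta$.
- The band contracts by $s$. Since $x\in\{\alpha,\beta\}$, we have $\Phi\ge s$ beforehand, so $\Phi$ drops by $s$.

As $\Phi\ge0$, we get $S\le(W(\mathbf X)+L)/2$. ■

## 3.4 The Characterization

**Theorem 3.3** *For every hereditary forecast $F$, every $k$ and every $t>1$,*
$$\frac\gamma4\left(W_k(F)-2L\right)\ \le\ \ln\hat r_k^\star(F)\ \le\ W_k(F)+2L+c_t .$$
*The algorithm that attains the upper bound does not depend on $F$.*

**Proof:** Every subsequence of a member of $F_k$ lies in $F_k$, so Lemma 3.1 gives the lower bound. Lemmas 3.2 and 2.1 give the upper bound. ■

Applying Lemmas 3.1 and 3.2 to $F$ itself, with no limit on the number of runs, gives the following.

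**Corollary 3.4** *Let $F$ be hereditary. Some online algorithm has a finite restricted ratio on $F$ if and only if $W$ is bounded on $F$. Moreover, for every online algorithm $A$,*
$$\hat r_{\mathrm{TS3}}(F)\le(M/m)^4\,\hat r_A(F)^{4/\gamma}.$$

When $M/m\le2$, which covers the range considered realistic in [1], we have $\gamma\ge\ln(4/3)/\ln2$, and the exponent $4/\gamma$ is less than 10.

## 3.5 When is the Ratio Exponential?

A *ladder of order $N$* is a sequence $\langle a_1,b_1,c_1,\dots,a_N,b_N,c_N\rangle$ in which every $a_i$ is below every $b_j$, and every $b_i$ is below every $c_j$. Its *gap* is the least of the differences $b_j-a_i$ and $c_j-b_i$. A forecast *has wide ladders* if, for some $\eta>0$, it contains ladders of every order with gap at least $\eta$.

**Theorem 3.5** *Let $F$ be hereditary and $t>1$. If $F$ has wide ladders, then $\ln\hat r_k^\star(F)=\Theta(k)$. Otherwise $\ln\hat r_k^\star(F)=o(k)$.*

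**Proof:** In any partition of a ladder, two members of each triple $a_j,b_j,c_j$ share a part. So wide ladders give $W_k(F)\ge\eta\lfloor k/3\rfloor$. Since $W_k(F)\le kL$ always, Theorem 3.3 proves the first claim.

Suppose that $F$ has no wide ladders. Fix $K$, and divide $[0,L]$ into $K$ cells of width $h=L/K$. Choose $N$ so that $F$ has no ladder of order $N$ with gap at least $h$. Cut $\mathbf X\in F_k$ into at most $\lceil k/K\rceil$ blocks of consecutive periods, each with at most $K$ runs. There are two kinds of block.

- Every rate is within $2h$ of the minimum or the maximum of the block. Split the block accordingly. The two parts have total variation at most $4hK=4L$.
- The block has three rates that are pairwise more than $2h$ apart. They lie in three cells at mutual distance at least $h$. If the same three cells arose in $3N$ blocks, one rate from each block would form a forbidden ladder. So there are at most $3NK^3$ such blocks. Each has variation at most $KL$.

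Joining the partitions costs at most $2L$ per block. Hence $W_k(F)\le6L\lceil k/K\rceil+3NK^4L$. Since $K$ is arbitrary, $W_k(F)=o(k)$. ■

The first paragraph, applied to all sequences, also shows that $\ln r_k^\star=\Theta(k)$. So a hereditary forecast has optimal reward $(r_k^\star)^{1-o(1)}$ exactly when it has no wide ladders.

**Remark 3.6** Five forecasts are suggested in [1]: a target rate, tighter bounds, low volatility, a fixed support level and piercing resistance. For nondegenerate parameters, each contains all sequences with rates in some interval of positive length. That set is hereditary and has wide ladders. So none of the five removes the exponential growth from the bidirectional problem.

**Remark 3.7** Hereditary forecasts have a continuum of growth rates. For $p>1$, let $F$ require $\sum_i|x_{i+1}-x_i|^p\le L^p$ of every subsequence. Hölder's inequality, applied to the turning points, gives $W_k(F)\le Lk^{1-1/p}$. A ladder of order $\lfloor k/3\rfloor$ on the three rates $0,\eta,2\eta$, with $2\eta=Lk^{-1/p}$, shows that this order is attained.

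# Chapter 4. Chart Forecasts

In this chapter we show that the continuum of Remark 3.7 collapses to three growth rates when the forecast refers only to the shape of the chart.

## 4.1 Zigzags and Combs

Two sequences $\mathbf X,\mathbf X'$ of equal length are *order-isomorphic* if $x_i<x_j\iff x'_i<x'_j$ for all $i,j$. A *chart forecast* is a hereditary forecast that is closed under order isomorphism within $[0,L]$. Every set of forbidden order patterns that leaves some sequence allowed defines one.

A *zigzag of order $N$* is a sequence $\langle a_1,b_1,\dots,a_N,b_N\rangle$ in which every $a_i$ is below every $b_j$. A *comb of order $N$* is a concatenation
$$\langle Z_1,c_1,Z_2,c_2,\dots,Z_N,c_N\rangle,$$
where each $Z_j$ is a zigzag of order $N$. The *spikes* $c_1,\dots,c_N$ must either all lie above every rate of every zigzag, or all lie below. Different zigzags may oscillate about different levels.

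A ladder of order $N^2$ has a comb of order $N$ as a subsequence: keep every $a_i$, every $b_i$, and every $N$-th $c_i$.

## 4.2 Sequences without Ladders

**Lemma 4.1** *For every $k$ there is an online algorithm with the following property. If $\mathbf X\in\Sigma_k$ has no ladder of order $N$ as a subsequence, the loss on $\mathbf X$ is at most $14NL\sqrt k$.*

**Proof:** Divide $[0,L]$ into $K=\lceil\sqrt k\rceil$ equal cells. A *stay* is a maximal interval of periods whose rates lie in one cell. The algorithm holds dollars during a stay that was entered from above, and yen during every other stay.

Call a stay a *passage* if it is entered from one side of its cell and left to the other. Each passage supplies a rate below the cell, a rate in it and a rate above it. One rate from each of $3N$ passages through the same cell would give a ladder of order $N$. So there are fewer than $3NK$ passages in all.

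A move that leaves a cell causes a loss only if it ends a passage or the first stay. Such moves lose at most $3NKL$ in total.

Next consider the moves inside cells. One run moves at most $L/K$ within one stay. Apart from the first and the last, every stay that a run meets is a passage lying strictly inside that run. These moves therefore total at most $(2k+3NK)L/K$.

The loss is at most $6NKL+2kL/K\le14NL\sqrt k$. ■

## 4.3 Forecasts with Combs

**Lemma 4.2** *If a chart forecast $F$ contains combs of every order, then $W_k(F)\ge\frac L3\lfloor\sqrt{k/3}\rfloor$.*

**Proof:** We may assume that $N=\lfloor\sqrt{k/3}\rfloor\ge1$. Take a comb of order $N$ in $F$. It has $N(2N+1)\le k$ periods. Let $\theta$ strictly separate the spikes from the zigzags, and let $\theta_j$ strictly separate the low rates of $Z_j$ from its high rates. Apply to each rate the strictly increasing map
$$x\mapsto\frac x3+\frac L3\,\mathbf 1[x>\theta]+\frac L{3N}\sum_{j=1}^N\mathbf 1[x>\theta_j].$$
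The new comb has rates in $[0,L]$, so it lies in $F_k$.

Partition its periods, and consider a block $\langle Z_j,c_j\rangle$. If the part containing $c_j$ also contains a period of $Z_j$, that part varies by at least $L/3$ within the block. If not, the other part contains all of $Z_j$, and varies by at least $(2N-1)L/(3N)\ge L/3$. Summing over the blocks proves the lemma. ■

## 4.4 Sequences without Combs

We now show that combs are the only obstacle to a bounded ratio.

**Lemma 4.3** *If $\mathbf X$ has no comb of order $N$ as a subsequence, then $W(\mathbf X)\le192N^2L$.*

**Proof:** In this proof all zigzags have order $N$ and are taken as subsequences. A *level* is a point of $[0,L]$ that is not a rate of $\mathbf X$. The variation of a subsequence is the integral, over levels $y$, of the number of its moves that cross $y$. A sequence that crosses a level $2N$ times contains a zigzag. It suffices to find a partition in which each part crosses each level at most $96N^2$ times.

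Call an interval of periods *simple* if it can be split into two subsequences, neither of which contains a zigzag. A single period is simple, and so is every subinterval of a simple interval.

*Step 1: cutting at one level.* Fix a level $y$. Call an interval *rich* if it contains a zigzag on one side of $y$ and a rate on the other side. An interval that has rates on both sides of $y$ and is not rich is simple, since we may split it at $y$.

Suppose that $2N$ disjoint rich intervals had their zigzags on the same side of $y$. Taking zigzags from the odd-numbered intervals and spikes from the even-numbered ones would give a comb of order $N$. So there are at most $4N-2$ disjoint rich intervals.

Scan $\mathbf X$ from the left, and close an interval as soon as it becomes rich. Then detach the last period of each closed interval. This cuts the periods into fewer than $8N$ *pieces*, none of them rich. Each move that crosses $y$ either joins two pieces or lies inside a simple piece.

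*Step 2: one cut for all levels.* Cut $\mathbf X$ greedily from the left into maximal simple intervals, called *phases*. These do not depend on $y$. A simple interval meets at most two phases. Otherwise it would contain a whole phase together with the next period, contrary to maximality.

Call a phase *active* for $y$ if it contains an end of a move of $\mathbf X$ that crosses $y$. Each simple piece accounts for at most two active phases, and so does each move between pieces. Hence at most $32N$ phases are active for $y$.

*Step 3: the partition.* Split each phase into two subsequences without zigzags. Let $P$ be the union of the first parts and $Q$ the union of the second parts. Suppose that $i<j$ are consecutive in $P$, and that $y$ lies between $x_i$ and $x_j$.

- If $i$ and $j$ are in the same phase, that phase is active. Each phase has at most $2N-1$ such pairs.
- If they are in different phases, the interval $[i,j]$ contains a move of $\mathbf X$ that crosses $y$, so it meets an active phase. Each phase meets at most two such intervals $[i,j]$.

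So $\mathbf X_P$ crosses $y$ at most $32N(2N+1)\le96N^2$ times. The same holds for $\mathbf X_Q$. ■

## 4.5 The Three Growth Rates

**Theorem 4.4** *Let $F$ be a chart forecast and $t>1$. Exactly one of the following holds.*

1. *For some $N$, $F$ contains no comb of order $N$. Then $\hat r_k^\star(F)=O(1)$.*
2. *$F$ contains combs of every order, but not ladders of every order. Then $\hat r_k^\star(F)=e^{\Theta(\sqrt k)}$.*
3. *$F$ contains ladders of every order. Then $\hat r_k^\star(F)=e^{\Theta(k)}$.*

**Proof:** The cases are exclusive because long ladders contain long combs. Case 1 follows from Lemma 4.3 and Theorem 3.3. In case 2, the lower bound follows from Lemma 4.2 and Theorem 3.3, and the upper bound from Lemmas 4.1 and 2.1. In case 3, every ladder is order-isomorphic to one with gap at least $L/3$, so Theorem 3.5 applies. ■

By Theorem 3.3, the same three cases describe $W_k(F)$. The combs and ladders that we used have at most $k$ periods. Thus, for every permutation class, the worst offline two-server cost of at most $n$ requests in the unit interval is $O(1)$, $\Theta(\sqrt n)$ or $\Theta(n)$.

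For a permutation $\pi$, let $F_\pi$ be the forecast that no subsequence is order-isomorphic to $\pi$. Its members may contain equal rates.

**Corollary 4.5** *For $t>1$, the ratio $\hat r_k^\star(F_\pi)$ is bounded if $\pi\in\{12,21,123,321\}$. It is $e^{\Theta(\sqrt k)}$ if $\pi\in\{132,213,231,312\}$, and $e^{\Theta(k)}$ if $\pi$ has length at least 4.*

**Proof:** Every comb of order 2 contains both 123 and 321. A ladder with only three distinct rates avoids every permutation of length at least 4.

Every ladder of order 3 contains 231. On the other hand, take $0\le y_0<\dots<y_N<L$, let $Z_j$ alternate between $y_{j-1}$ and $y_j$, and put every spike at $L$. This comb avoids 231, so $F_{231}$ is in case 2. The other three patterns follow because reversal and reflection preserve $W$ and $\Sigma_k$. ■

# Chapter 5. A Moving Support Level

A single support level leaves the ratio exponential (Remark 3.6). We now consider the forecast that every observed rate becomes a support level once it has been exceeded:
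$$i<j<l\ \text{ and }\ x_j>x_i\quad\Longrightarrow\quad x_l\ge x_i .$$
This is $F_{231}$. Its ratio is governed by the functions
$$\psi(y)=\max_{0\le w\le1}wJ(w,y),\qquad\Psi(y)=\int_0^y\psi(s)\,ds .$$
By (2.1) and (2.2), $\gamma y/2\le\psi(y)\le y/4$ on $[0,L]$. The function $\psi$ is nondecreasing, and $\psi(y)/y$ is nonincreasing, because the same is true of each $J(w,\cdot)$. Hence, for $0<H\le y$,
$$H\psi(y)\left(1-\frac H{2y}\right)\le\Psi(y)-\Psi(y-H)\le H\psi(y). \tag{5.1}$$
In particular $\Psi(y)\ge y\psi(y)/2$.

## 5.1 Trading Strategy 4

Let the *support* $\kappa$ be the largest rate so far that has been strictly exceeded in a later period, or 0 if there is none. It never decreases, and it changes only on a rise. While the forecast holds, the current rate is at least $\kappa$.

**Trading Strategy 4**

Given $\mu>0$, maintain $\kappa$ and a reference rate $c$, and write $H=c-\kappa$. Given a new rate $x$, update $\kappa$ and proceed as follows:

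1. In the first period, and after every rise, set $c=x$.
2. After a fall, if $H>\mu$ and $x-\kappa<H/2$, set $c=x$. We call this a *reset*.
3. Keep the fraction $w=\mu/H$ in dollars if $H>\mu$, and $w=1$ otherwise.

If the forecast fails, hold yen from then on. Lemma 2.1 supplies the protection for this case.

## 5.2 Analysis of Trading Strategy 4

**Lemma 5.1** *On every sequence in $F_{231}\cap\Sigma_k$, TS4 loses at most $\Psi(L)/\mu+\mu(k+1)/2+4L$.*

**Proof:** After each period, $\kappa\le x\le c$, and either $w=1$ or $x-\kappa\ge H/2$.

*Rises.* Suppose that the rate rises from $x$ to $x'$, and that the support changes from $\kappa$ to $\kappa'$. Then $\kappa'\ge x$. We claim that the loss is at most
$$\frac{\Psi(L-\kappa)-\Psi(L-\kappa')}\mu+(\kappa'-\kappa). \tag{5.2}$$
There is no loss if $w=1$, so let $w=\mu/H<1$. If $x'\le c$, the loss is at most $c-x\le x-\kappa\le\kappa'-\kappa$.

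If $x'>c$, then $\kappa'\ge\kappa+H$. With $y=L-\kappa$, the loss is at most $J(w,y)$. We have $H\psi(y)/\mu=\psi(y)/w\ge J(w,y)$ and $J(w,y)\le y$. So (5.1) gives
$$\frac{\Psi(y)-\Psi(y-H)}\mu\ge J(w,y)\left(1-\frac H{2y}\right)\ge J(w,y)-\frac H2 .$$
This proves (5.2). Summing, the rises lose at most $\Psi(L)/\mu+L$.

*Falls.* A *spell* consists of the moves from one assignment of $c$ to the next, or to the end of the sequence. All its moves are made with the same $\kappa$, $H$ and $w$. Its falls total at most $H$, so by (2.1) they lose at most $wH=\min(H,\mu)$.

Consider the spells that begin under rule 1 and contain a fall. Any two are separated by a rise, so there are at most $(k+1)/2$ of them. They lose at most $\mu(k+1)/2$.

With each reset associate the open interval $(\kappa,c)$ just after it. Suppose that such an interval overlaps the interval $(\kappa',c')$ of a later reset. Then $\kappa'<c$, so $c$ has not been exceeded in the meantime. The value of $H$ just before the later reset is therefore at most $c-\kappa$. By rule 2,
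$$c-\kappa>\mu\qquad\text{and}\qquad c'-\kappa'<(c-\kappa)/2 .$$
It follows that the intervals of length at most $\mu$ are disjoint, and their spells lose at most $L$ in total. For each $j\ge0$, the intervals with length in $(2^j\mu,2^{j+1}\mu]$ are also disjoint. There are at most $L/(2^j\mu)$ of them, and each of their spells loses at most $\mu$. So the falls in spells that begin with a reset lose at most $3L$. ■

## 5.3 A Matching Lower Bound

**Lemma 5.2** *Every online algorithm loses at least $\sqrt{2\Psi(L)k}-O(k^{1/4})$ on some sequence of $F_{231}$ with at most $k$ periods. The implied constant depends only on $L$.*

**Proof:** We may assume that $k$ is large. The adversary plays rounds of two periods, grouped into stages. It keeps a floor $\kappa$, initially 0, and a number $q$ of remaining rounds, initially $\lfloor k/2\rfloor$. It starts a new stage as long as $q\ge2/\gamma^2$.

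At the start of a stage put $y=L-\kappa$. Let $w^\star$ attain the maximum in $\psi(y)$, and put
$$\mu=\sqrt{\Psi(y)/q},\qquad H=\mu/w^\star,\qquad J^\star=J(w^\star,y)=H\psi(y)/\mu .$$
Since $w^\star y\ge\psi(y)\ge\gamma y/2$ and $\Psi(y)\le y^2/8$, we have
$$\mu\le H\le\frac y{\gamma\sqrt{2q}}\le\frac y2 . \tag{5.3}$$

In each round the adversary offers $\kappa+H$ and observes the fraction $w$.

- If $w\ge w^\star$, it next offers $\kappa$. By (2.1), the loss is at least $w^\star(1-e^{-H})\ge\mu(1-H/2)$.
- If $w<w^\star$, it next offers $L$ and ends the stage. The loss is at least $J(w^\star,y-H)\ge J^\star-H$.

A stage also ends after $\lceil q^{3/4}\rceil$ rounds. When a stage of $j$ rounds ends, for either reason, $\kappa$ increases by $H$ and $q$ decreases by $j$.

The sequence obeys the forecast. The rate $L$ is never exceeded, and no later rate is below the current floor. The rate $\kappa+H$ is not exceeded before the last period of its stage, and all rates after that are at least $\kappa+H$.

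We compare the loss with the drop in $V(y,q)=2\sqrt{\Psi(y)q}$. We use the inequality $1-\sqrt{1-z}\le(z+z^2)/2$, valid on $[0,1]$. With $z=j/q$ it gives
$$V(y,q)-V(y,q-j)\le\mu j+\mu j^2/q .$$
Next take $z=1-\Psi(y-H)/\Psi(y)$. By (5.1), $z\le H\psi(y)/\Psi(y)\le2H/y$. Since $J^\star\le y$,
$$V(y,q-j)-V(y-H,q-j)\le V(y,q)-V(y-H,q)\le J^\star(1+2H/y)\le J^\star+2H .$$
If the stage ends without the rate $L$, then $j\ge q^{3/4}$, and so $J^\star\le Ljq^{-3/4}$. In either case, the drop in $V$ exceeds the loss in the stage by at most
$$4H+\frac{\mu j^2}q+\frac{\mu jH}2+Ljq^{-3/4}.$$
By (5.3) and $j\le2q^{3/4}$, this is $4H+O(jq^{-3/4})$.

Over all stages, $\sum H\le L$ and $\sum jq^{-3/4}\le\sum_{i=1}^ki^{-3/4}\le4k^{1/4}$. The initial value of $V$ is $\sqrt{2\Psi(L)k}-O(1)$, and its final value is $O(1)$. ■

**Theorem 5.3** *For all fixed $m<M$ and $t>1$,*
$$\ln\hat r_k^\star(F_{231})=\sqrt{2\Psi(L)\,k}+O(k^{1/4}).$$

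**Proof:** For the upper bound, take $\mu=\sqrt{2\Psi(L)/(k+1)}$ in Lemma 5.1 and apply Lemma 2.1. The lower bound is Lemma 5.2. ■

The coefficient $\sqrt{2\Psi(L)}$ lies between $L\sqrt{\gamma/2}$ and $L/2$. It is asymptotic to $\frac12\ln(M/m)$ as the range of rates narrows.

# Chapter 6. Conclusion

## 6.1 Contributions

Chapter 3 reduced the risk-reward analysis of hereditary forecasts, for $t>1$ and up to constants in the logarithm, to a property of individual rate sequences. This determines exactly which of these forecasts give a finite ratio and which leave it exponential. Chapter 4 showed that chart forecasts have only three growth rates. Chapter 5 gave a strategy for a moving support level whose loss has the optimal leading constant.

## 6.2 Open Problems

Our characterization does not cover forecasts that are not hereditary. A forecast consisting of one sequence has a ratio of at most $e^{c_t}$, whatever its split variation. Our upper bounds do not cover $t=1$, where no capital can be set aside. Finally, the best exponent in Corollary 3.4, over all strategies that ignore the forecast, lies between 2 and $4/\gamma$. We have not determined it.

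# Appendix A. The Cost of Not Knowing the Forecast

**Theorem A.1** *Fix $m<M$, $0\le\nu<2$ and $C>0$. For all large $k$ and every online algorithm $U$, there are a hereditary forecast $F\subseteq\Sigma_k$ and an online algorithm $A$ with $\hat r_U(F)>C\,\hat r_A(F)^\nu$.*

The proof uses a weighted form of the Farey subdivision of an interval. A related link between subsequences of binary words and continued fractions appears in [12].

**Proof:** Put $n=\lfloor k/2\rfloor$, $\rho=e^{L/2}$ and $\lambda=\rho/(1+\rho)$, so that $\frac12<\lambda<1$. For $z\in\{0,L\}^n$, let
$$\mathbf X(z)=\langle L/2,z_1,\dots,L/2,z_n\rangle,$$
and let $F(z)$ be the set of its nonempty subsequences.

*An informed algorithm.* Put $p_{n+1}=q_{n+1}=1$ and $V_i=\lambda(p_i+q_i)$, where
$$(p_i,q_i)=\begin{cases}(V_{i+1},\,q_{i+1})&\text{if }z_i=L,\\(p_{i+1},\,V_{i+1})&\text{if }z_i=0.\end{cases}$$
These are two linear maps with nonnegative entries and determinant $\lambda$. On the ratio $p/q$ they act as bijections from $[1/\rho,\rho]$ onto $[1,\rho]$ and $[1/\rho,1]$ respectively. It follows that $V_i/p_i$ and $V_i/q_i$ lie in $[1,\rho]$, and that $V_1\ge\dots\ge V_{n+1}\ge1$. Write $V(z)=V_1$.

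The algorithm $A$ holds dollars at rate 0 and yen at rate $L$, and loses nothing on the following move. It keeps a pointer $i$, initially 1. At rate $L/2$ it chooses $w$ so that $w+(1-w)/\rho=p_i/V_i$. Then also $(1-w)+w/\rho=q_i/V_i$.

When the rate moves from $L/2$ to an extreme, $A$ finds the first $j\ge i$ for which $z_j$ is that extreme, and sets the pointer to $j+1$. On $F(z)$ such a $j$ always exists. The move multiplies the ratio of $A$ by $V_i/V_{j+1}$. Hence $\hat r_A(F(z))\le V(z)$.

*A sum over words.* The images of $[1/\rho,\rho]$ under the $2^n$ composed maps tile that interval. Let $(g,g')$ be the bottom row of the matrix of one composition, so that $g+g'=q_1$. Its image has relative length
$$\frac{\lambda^n}{(g\rho+g')(g/\rho+g')}\le\frac{\lambda^n}{q_1^2}\le\frac{\rho^2\lambda^n}{V(z)^2}.$$
Therefore
$$\sum_z\lambda^nV(z)^{-2}\ge\rho^{-2}. \tag{A.1}$$

*The uninformed algorithm.* For any choice of $w$ at rate $L/2$, the values of $e^{-\text{loss}}$ for the two extremes add up to $1/\lambda$. By induction, $\sum_z\lambda^n/r_U(\mathbf X(z))\le1$. If the conclusion fails for $U$, then $r_U(\mathbf X(z))\le CV(z)^\nu$ for every $z$, and so $\sum_z\lambda^nV(z)^{-\nu}\le C$.

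Choose $B$ with $CB^{\nu-2}\le\rho^{-2}/2$. The words with $V(z)>B$ contribute at most $\rho^{-2}/2$ to (A.1).

If $z_i\ne z_{i+1}$, then $V_i=\lambda(V_{i+1}+V_{i+2})\ge2\lambda V_{i+2}$. Since $2\lambda>1$, a word with $V(z)\le B$ changes letter a bounded number of times. There are only polynomially many such words, and each contributes at most $\lambda^n$. For large $n$ this contradicts (A.1). ■

# Appendix B. Several Currencies

Suppose that there are $d\ge2$ currencies, each priced in $[m,M]$ in a common unit. A rate is now a vector $x\in[0,L]^d$ of logarithmic prices, and the rest of the model is unchanged. Put $D=d(d-1)$ and $\gamma_d=J(1-1/d,\,2L)/(2L)$.

**Theorem B.1** *There is an online algorithm $U$ such that, for every hereditary forecast $F$ and every online algorithm $A$,*
$$\ln\hat r_U(F)\le\frac{D^2}{\gamma_d}\ln\hat r_A(F)+2D(D+1)L .$$

**Proof:** For currencies $a\ne b$ write $x^{ab}=x^b-x^a\in[-L,L]$. Holding only $a$ during a move from $x$ to $y$ loses $\ell_a(x,y)=\max_b(y^{ab}-x^{ab})^+$. Fix $\mathbf X\in F$, and define $v_n=0$ and
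$$v_i=\min_a\max_{j>i}\left[\ell_a(x_i,x_j)+v_j\right].$$
The algorithm $A$ always keeps at least $1/d$ of its wealth in some currency $a$, and then loses at least $\gamma_d\ell_a$. The adversary of Lemma 3.1, choosing $j$ against this $a$, shows that $\ln\hat r_A(F)\ge\gamma_dv_1$.

The algorithm $U$ maintains numbers $u^{ab}$, initially $x_1^{ab}$. Given a rate $x$, it first raises each $u^{ab}$ to $\max(u^{ab},x^{ab})$. It then computes
$$s=\min_a\max_b\,(u^{ab}-x^{ab}),$$
holds a minimizing currency $a$, and lowers every $u^{ab}$ to $\max(u^{ab}-s,\,x^{ab})$. For the currency held, now $u^{ab}=x^{ab}$ for all $b$. So the loss is at most the total increase of the $D$ numbers. This is at most $D(S+2L)$, where $S$ is the sum of the values $s$.

To bound $S$, put
$$\alpha_i^{ab}=\max_{j\ge i}\,(x_j^{ab}+v_j)-v_i .$$
Then $\alpha_i^{ab}\ge x_i^{ab}$. Equality holds for all $b$ when $a$ attains $v_i$, and for all $a,b$ when $i=n$. Both $v_i$ and $\alpha_i^{ab}+v_i$ are nonincreasing in $i$, and the latter lies in $[-L,\,L+v_1]$. So the decreases of $\alpha^{ab}$ total at most $v_1+2L$.

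Let $\Phi=\max_{a\ne b}(u^{ab}-\alpha^{ab})^+$, which is initially 0. Updating $\alpha$ raises $\Phi$ by at most the sum of the decreases of its entries. Raising $u$ does not raise $\Phi$. Before the lowering step we have $\Phi\ge s$, because of the currency for which equality holds, and that step reduces $\Phi$ by $s$. Hence $S\le D(v_1+2L)$, and $U$ loses at most $D^2v_1+2D(D+1)L$. ■
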